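# Sharp $L^\infty$ bounds and blow-up for an SEIRS model with degenerating heterogeneous diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colli, Gilardi, Marinoschi and Rocca proved that a controlled SEIRS reaction-diffusion system in dimension $d\le3$ has bounded solutions when its four diffusion coefficients lie in an interval $[\kappa_*,\kappa^*]$ with $\kappa_*>0$. For a constant positive rate of immunity loss, we determine how far the lower bound $\kappa_*$ can be relaxed. The answer depends on the lifespan $T_*$ of the ordinary differential system in which contagion does not consume susceptibles. Before $T_*$, the solution of this system is the best pointwise bound independent of the diffusion. For suitable discontinuous controls or data, it is attained at every time by stationary $C^{1,\alpha}$ coefficients that vanish at one point only. If $T_*$ is finite, this yields blow-up exactly at $T_*$. After $T_*$, the supremum of the $L^\infty$ norm over all admissible coefficients, controls and data grows like $\kappa_*^{-\alpha_d+o(1)}$ as $\kappa_*\searrow0$, where $\alpha_1=3/4$, $\alpha_2=2$ and $\alpha_3=5/2$. Finally, when the exposed and the infected are immobile, suitable degenerate stationary coefficients cause blow-up with constant transmission rates and large smooth data.

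## 1 Introduction

Spatial epidemic models often give each compartment its own mobility, which varies from place to place (see, e.g., [1, 12]). Restrictions on movement make some of these mobilities very small, and in [2] they are the control variables. It is therefore natural to ask whether the estimates behind the theory survive when the diffusion degenerates.

We study this question for the system of Colli, Gilardi, Marinoschi and Rocca [3]:

$$\partial_t s-\operatorname{div}(\kappa_s\nabla s)=\gamma r-f,\qquad f:=u_i\,si+u_e\,se, \tag{1.1}$$

$$\partial_t e-\operatorname{div}(\kappa_e\nabla e)=f-(\sigma+\phi_e)e, \tag{1.2}$$

$$\partial_t i-\operatorname{div}(\kappa_i\nabla i)=\sigma e-\phi_r i, \tag{1.3}$$

$$\partial_t r-\operatorname{div}(\kappa_r\nabla r)=\phi_r i+\phi_e e-\gamma r. \tag{1.4}$$

It is posed in $Q:=\Omega\times(0,T)$ with no-flux boundary conditions and an initial datum $y_0=(s_0,e_0,i_0,r_0)$. The unknown $y=(s,e,i,r)$ collects the densities of susceptible, exposed, infected and recovered individuals. The transmission rates $u_i,u_e$ are the controls, and $\gamma$ is the rate of immunity loss.

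The analysis in [3] rests on an $L^\infty$ estimate that is uniform over bounded controls and over measurable coefficients with values in $[\kappa_*,\kappa^*]$, where $\kappa_*>0$. Fitzgibbon, Morgan, Tang and Yin [5] had obtained boundedness for a wide class of uniformly elliptic systems in every dimension. Yang, Morgan and Tang [13] allow a degenerate, density-dependent factor common to all the equations. In these results the ratios of the diffusion coefficients stay bounded, and the dependence of the estimates on $\kappa_*$ is not determined.

One might expect $\kappa_*$ to play no role. If the four coefficients coincide, and in particular if they all vanish, then $s+e+i+r$ obeys the maximum principle. Moreover, the system is quadratic and conserves mass, and such systems are globally solvable when the coefficients are positive constants [4]. We show that this expectation is wrong, and we measure by how much.

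Our results involve the system

$$S'=\gamma R,\quad E'=MS(E+I)-(\sigma+\phi_e)E,\quad I'=\sigma E-\phi_rI,\quad R'=\phi_rI+\phi_eE-\gamma R, \tag{1.5}$$

where $M$ bounds the controls. It comes from dropping the term $-f$ in (1.1). It does not conserve mass, its lifespan $T_*$ can be finite, and it appears to give only a crude upper bound. We prove the following for $d\le3$ and constant $\gamma>0$.

- The bound given by (1.5) is attained at every $t<T_*$ by one set of stationary coefficients vanishing at a single point. In this example, either the controls or the initial data are discontinuous.
- For $T>T_*$, the best constant in the $L^\infty$ estimate of [3] is $\kappa_*^{-\alpha_d+o(1)}$, with $\alpha_d=d/2+\min\{1,d^2/4\}$.
- If $\kappa_e=\kappa_i=0$, suitable degenerate stationary $\kappa_s,\kappa_r$ cause blow-up with constant controls and large smooth data, even for $d=1$.

The mechanism is a chain of nested regions. A region free of contagion supplies susceptibles to a much smaller one, where contagion takes place. The latter supplies recovered individuals to a still smaller region, where they lose their immunity, and so on. Each region is a negligible burden on the preceding one, so the depletion of susceptibles disappears.

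Blow-up induced by diffusion is known in other systems [8]. The examples with mass dissipation of Pierre and Schmitt [11] (see also [10]) have superquadratic reactions designed for the purpose. The closest mechanism we know is in [7], where an immobile species concentrates by feeding on a mobile one. That idea also enters Sections 5 and 6. In [7], however, the reaction is superlinear in the immobile species. Here it is linear in $(e,i)$, and blow-up needs infinitely many passages through the cycle $s\to e\to r\to s$. Our upper bounds use Nash's smoothing estimate and his idea of following the entropy of a fundamental solution [9], together with a weight of the type introduced by Haraux and Youkana [6]. To our knowledge, the exact bound, the exponents and the blow-up for (1.1)–(1.4) are new.

Section 2 contains the assumptions and the statements. The upper bounds are proved in Section 3. Sections 4, 5 and 6 give the three constructions.

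## 2 Statement of the problem and results

Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a smooth bounded domain. We put $H:=L^2(\Omega)$, write $\|\cdot\|_p$ for $L^p$ norms, and denote by $B_\rho$ the ball of radius $\rho$ centered at the origin. Inequalities between vectors are meant componentwise, and the $L^\infty$ norm of a vector is the largest norm of its components. We assume that

$$\sigma,\ \phi_e,\ \phi_r,\ \gamma,\ M,\ \kappa^*\ \text{ are positive constants},\qquad a:=\sigma+\phi_e, \tag{2.1}$$

$$0\le u_i,u_e\le M\ \text{ a.e. in }Q,\qquad 0\le y_0\le Y_0\ \text{ a.e. in }\Omega, \tag{2.2}$$

where $Y_0=(S_0,E_0,I_0,R_0)$ is a vector of positive constants. The coefficients $\kappa_j$, $j\in\{s,e,i,r\}$, satisfy one of the conditions

$$\kappa_j\in L^\infty(Q)\quad\text{and}\quad 0<\kappa_*\le\kappa_j\le\kappa^*, \tag{2.3}$$

$$\kappa_j\in C^0(\overline\Omega)\ \text{ is independent of time and }\ 0\le\kappa_j\le\kappa^*. \tag{2.4}$$

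In case (2.3) we set $V_j:=H^1(\Omega)$. In case (2.4), $V_j$ is the Hilbert space of the functions $v\in H$ that are locally $H^1$ in $\{\kappa_j>0\}$ and satisfy $\int_{\{\kappa_j>0\}}\kappa_j|\nabla v|^2<\infty$.

A *solution on $[0,T]$* is a nonnegative bounded quadruplet $y$ with $y(0)=y_0$, whose $j$-th component belongs to $H^1(0,T;V_j^*)\cap L^2(0,T;V_j)$ and satisfies its equation in the variational sense, with test functions in $V_j$. Under (2.1)–(2.3), a unique solution exists for every $T$ by [3, Thm. 2.1].

Let $Y=(S,E,I,R)$ be the maximal solution to (1.5) with $Y(0)=Y_0$, defined on $[0,T_*)$. Its components are positive.

**Proposition 2.1.** *If $T_*<\infty$, then $S(t)\to\infty$ as $t\nearrow T_*$. Moreover, $T_*$ is finite whenever*

$$S_0+E_0+I_0+R_0\ge S_c:=\frac{a\,\phi_r}{M(\sigma+\phi_r)}. \tag{2.5}$$

Condition (2.5) says that the basic reproduction number of the homogeneous model with datum $Y_0$ and $u_i=u_e=M$ is at least one.

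**Theorem 2.2.** *Assume (2.1).*

*i) Under (2.2) and either (2.3) or (2.4), for every $T<T_*$ there is a unique solution on $[0,T]$, and $y(t)\le Y(t)$ a.e. in $\Omega$ for all $t\in[0,T]$.*

*ii) Given $x_0\in\Omega$, there are an open set $D\subset\Omega$ and coefficients satisfying (2.4) with the following properties. The coefficients belong to $C^{1,\alpha}(\overline\Omega)$ for every $\alpha<1$ and are smooth and positive in $\overline\Omega\setminus\{x_0\}$. For each of the two choices*

$$u_i=u_e=M\,\mathbf 1_D,\qquad y_0=Y_0, \tag{2.6}$$

$$u_i=u_e=M,\qquad y_0=(S_0,\,E_0\mathbf 1_D,\,I_0\mathbf 1_D,\,R_0), \tag{2.7}$$

*the solution satisfies*

$$\bigl(\|s(t)\|_\infty,\|e(t)\|_\infty,\|i(t)\|_\infty,\|r(t)\|_\infty\bigr)=Y(t)\quad\text{for every }t\in[0,T_*). \tag{2.8}$$

*In particular, it blows up at $T_*$ if $T_*<\infty$.*

We now return to the uniformly elliptic setting of [3].

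**Theorem 2.3.** *Assume (2.1)–(2.3) with $\kappa_*\le1$, and let $T>0$ be arbitrary. Then*

$$\|s\|_{L^\infty(Q)}\le C\,\kappa_*^{-d/2}, \tag{2.9}$$

$$\|(e,i,r)\|_{L^\infty(Q)}\le C\,\kappa_*^{-d/2}\min\Bigl\{(1+M)^{d/2}\kappa_*^{-d^2/4},\ \kappa_*^{-1}\log\frac{2+M}{\kappa_*}\Bigr\}, \tag{2.10}$$

*where $C$ depends only on $\Omega$, $T$, $Y_0$, $\kappa^*$, $\sigma$, $\phi_e$, $\phi_r$ and $\gamma$.*

Let $\mathcal K(\kappa_*,T)$ be the supremum of $\|y\|_{L^\infty(Q)}$ over all controls, data and coefficients satisfying (2.2)–(2.3). Define $\mathcal K_s(\kappa_*,T)$ in the same way with $s$ in place of $y$.

**Theorem 2.4.** *Assume (2.1), and let $\kappa_*\searrow0$ with the other parameters fixed.*

*i) If $T<T_*$, then $\mathcal K(\kappa_*,T)\to\|Y\|_{L^\infty(0,T)}$.*

*ii) If $T>T_*$, then*

$$\mathcal K_s(\kappa_*,T)=\kappa_*^{-d/2+o(1)}\quad\text{and}\quad\mathcal K(\kappa_*,T)=\kappa_*^{-\alpha_d+o(1)},\qquad \alpha_1=\tfrac34,\ \ \alpha_2=2,\ \ \alpha_3=\tfrac52 .$$

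The lower bounds are obtained with the constant datum $y_0=Y_0$. In part ii), the coefficients and controls that we construct depend on space, time and $\kappa_*$. Our last result shows that blow-up does not require discontinuous controls or data.

**Theorem 2.5.** *Assume (2.1). Let $T>0$, let $u_e\in(0,M]$ and $u_i\in[0,M]$ be constant, and let $\kappa_e=\kappa_i=0$. There are $\kappa_s,\kappa_r$ satisfying (2.4), of class $C^{1,\alpha}(\overline\Omega)$ for every $\alpha<1$, a large constant $s_0$ and a nonnegative $e_0\in C_c^\infty(\Omega)$ such that the solution with datum $(s_0,e_0,0,0)$ becomes unbounded no later than time $T$.*

**Remark 2.6.** Loss of immunity is essential. If $\gamma=0$, then $s\le S_0$, and the other components grow at most exponentially, whatever the diffusion. We also stress that Theorem 2.4 concerns all admissible controls, as does the estimate in [3]. It says nothing about the states associated with optimal controls.

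We use the weak maximum principle repeatedly, also in the following form.

**Lemma 2.7.** *Let $O$ be either $\Omega$ or an annulus compactly contained in $\Omega$ on which the coefficients are bounded away from zero. Let $v_j$ be bounded functions on $O\times(0,T)$ with the regularity of the components of a solution, and put $m(t):=\max_j\|v_j^+(t)\|_{L^\infty(O)}$. Assume that $v_j(0)\le0$, that $v_j\le0$ on $\partial O$ in the case of the annulus, and that*

$$\partial_tv_j-\operatorname{div}(\kappa_j\nabla v_j)+b_jv_j\le L\,(m(t)+\eta)$$

*in the variational sense, with constants $b_j,L,\eta\ge0$. Then $m(t)\le\eta\exp(Lt)$.*

*Proof.* Testing by the positive part of $v_j-L\int_0^t(m+\eta)$ gives $m(t)\le L\int_0^t(m+\eta)$. The Gronwall lemma concludes. ∎

The letter $c$ denotes positive constants that may change at each occurrence and never depend on $\kappa_*$. In Subsection 3.2 they do not depend on $M$ either. Constants with a numerical subscript are fixed within a section.

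## 3 Upper bounds

### 3.1 Before the critical time

**Proof of Proposition 2.1.** The function $S$ is increasing. While it stays bounded, $(E,I,R)$ solves a linear system with bounded coefficients. This proves the first assertion.

Now assume (2.5) and, by contradiction, $T_*=\infty$. Suppose first that $S\le S_c$ for all times. Then $R$ is integrable on $(0,\infty)$. Since $(S+R)'=\phi_rI+\phi_eE>0$, the function $S+R$ is bounded, so $E$ and $I$ are integrable too. Hence $\liminf_{t\to\infty}(S+E+I+R)\le S_c$. This contradicts (2.5), because the sum is strictly increasing.

Thus $S(t_1)>S_c$ for some $t_1$. The function $Z:=E+(MS_c/\phi_r)I$ satisfies

$$Z'=M(S-S_c)(E+I)\ge c\,SZ\quad\text{for }t\ge t_1 .$$

It follows that $R$ is bounded away from zero, so $S\to\infty$. For $t\ge t_1$ and $\tau\in(0,1]$, we also obtain successively

$$Z\ge c\exp(cS(t)\tau)\ \text{ on }[t+\tau,\infty),\qquad R\ge c\,\tau\exp(cS(t)\tau)\ \text{ on }[t+2\tau,\infty),$$

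and $S(t+3\tau)\ge c\,\tau^2\exp(cS(t)\tau)$. Take $\tau=S(t)^{-1/2}$. Once $S(t)$ is large, it doubles within time $3S(t)^{-1/2}$. These doubling times are summable, a contradiction. ∎

**Proof of Theorem 2.2 i).** In the definition of $f$, replace each factor $v\in\{s,e,i\}$ by $\min\{v^+,\|Y\|_{L^\infty(0,T)}\}$. The modified system is globally Lipschitz, so it has a unique variational solution by linear theory and the contraction principle. The modified $f$ is bounded and nonnegative, and it vanishes where $s\le0$. By the maximum principle, $e,i,r,s$ are, in this order, nonnegative and bounded.

Put $v:=y-Y$. Since

$$f-MS(E+I)\le Mv_s(e+i)+MS(v_e+v_i),$$

Lemma 2.7 applies with $\eta=0$ and gives $y\le Y$. Hence the truncation is inactive. Uniqueness among bounded solutions follows from the usual $L^2$ estimate for a difference. ∎

### 3.2 Arbitrary times

We prove Theorem 2.3. Let $P_j(t,t')$ be the evolution operator of $\partial_t-\operatorname{div}(\kappa_j\nabla\,\cdot)$ with no-flux conditions. It preserves positivity, constants and integrals. Moreover,

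$$\|P_j(t,t')v\|_q\le c\,\bigl(\kappa_*(t-t')\bigr)^{-\frac d2(\frac1p-\frac1q)}\|v\|_p\qquad(1\le p\le q\le\infty,\ \ 0\le t'<t\le T), \tag{3.1}$$

and its adjoint has the same properties. This is Nash's estimate [9]. For $(p,q)=(1,2)$ it follows from the energy identity and the inequality $\|v\|_2^{2+4/d}\le c\|v\|_{H^1}^2\|v\|_1^{4/d}$. Duality and interpolation give the other cases.

**First a priori estimate.** The integral of $s+e+i+r$ over $\Omega$ is constant, so all components are bounded in $L^1(\Omega)$. We apply Duhamel's formula to (1.4) with $(p,q)=(1,2)$, and then to (1.1) with $(p,q)=(2,\infty)$, dropping the nonpositive terms. Since $d/4<1$, we obtain

$$\|r(t)\|_2\le c\,\kappa_*^{-d/4},\qquad \|s(t)\|_\infty\le\bar s:=c\,\kappa_*^{-d/2},$$

where we may assume $\bar s\ge\max\{1,S_0\}$. This is (2.9).

**Second a priori estimate.** Let $W:=\|(e,i)\|_{L^\infty(Q)}$ and $\tau:=(4M\bar s+2\sigma)^{-1}$. We write Duhamel's formula for $e(t)$ and $i(t)$ starting from time $(t-\tau)^+$. As $f\le2M\bar sW$, we find $W\le c+c(\kappa_*\tau)^{-d/2}+W/2$. Together with $r\le R_0+cW$, this gives

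$$\|(e,i,r)\|_{L^\infty(Q)}\le c\,(1+M)^{d/2}\,\kappa_*^{-d/2-d^2/4}. \tag{3.2}$$

**Third a priori estimate.** Put $\tau_1:=(1+\|f\|_{L^\infty(Q)})^{-1}$. For $t\le\tau_1$ we have $e(t)\le E_0+1$. Fix $t>\tau_1$ and put $t_1:=t-\tau_1$. Let $g_0$ be a probability density on $\Omega$ that is bounded and bounded away from zero, and set $g(t'):=P_e(t,t')^*g_0$. Then $g$ solves $\partial_tg+\operatorname{div}(\kappa_e\nabla g)=0$, and

$$\int_\Omega e(t)g_0\le E_0+1+\int_0^{t_1}\!\!\int_\Omega fg. \tag{3.3}$$

We test the equation for $g$ by $\log g$ and use Jensen's inequality at time $0$. This yields

$$\int_0^{t_1}\!\!\int_\Omega\kappa_e\frac{|\nabla g|^2}{g}=\Bigl[\int_\Omega g\log g\Bigr]_0^{t_1}\le\log\bigl(|\Omega|\,\|g(t_1)\|_\infty\bigr)\le c\log\frac{2+M}{\kappa_*}. \tag{3.4}$$

In the last step we used $\|g(t_1)\|_\infty\le c(\kappa_*\tau_1)^{-d/2}$ and the polynomial bound on $1/\tau_1$ given by (2.9) and (3.2).

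Let $\Phi(s):=s+s^2/(2\bar s)$, so that $1\le\Phi'(s)\le2$. Both $s$ and $g$ are bounded functions in the energy class. The chain rule, justified by mollification in time, gives

$$\frac d{dt}\int_\Omega\Phi(s)g=\int_\Omega\Phi'(s)(\gamma r-f)g-\frac1{\bar s}\int_\Omega\kappa_sg|\nabla s|^2+\int_\Omega(\kappa_e-\kappa_s)\Phi'(s)\nabla s\cdot\nabla g .$$

Since $|\kappa_e-\kappa_s|^2\le(\kappa^*/\kappa_*)\kappa_e\kappa_s$, the last integrand is at most

$$\frac1{\bar s}\,\kappa_sg|\nabla s|^2+\bar s\,\frac{\kappa^*}{\kappa_*}\,\kappa_e\frac{|\nabla g|^2}{g}.$$

We integrate over $(0,t_1)$, use (3.4), and insert the resulting bound for $\iint fg$ in (3.3). Taking the supremum over $g_0$, we arrive at

$$\|e(t)\|_\infty\le c\,\frac{\bar s}{\kappa_*}\log\frac{2+M}{\kappa_*}+2\gamma\int_0^t\|r\|_\infty .$$

We also have $\|i(t)\|_\infty+\|r(t)\|_\infty\le c+c\int_0^t(\|e\|_\infty+\|i\|_\infty)$. The Gronwall lemma and (3.2) now give (2.10). ∎

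## 4 Attaining the bound

### 4.1 A building block

The size of $\kappa^*$ is irrelevant in this subsection. It will be restored by scaling.

**Proposition 4.1.** *Let $T<T_*$ and $\delta>0$. There exist an annulus $O\subset B_1$, an open set $D\subset O$, a ball $B\subset O$, nonnegative functions $k_s,k_r\in C_c^\infty(B_2)$ and $\varepsilon_0>0$ with the following property.*

*Let $y$ be a solution as in Theorem 2.2 i) on a domain containing $B_2$. Suppose that, in $O$, either (2.6) or (2.7) holds and*

$$\kappa_s=\varepsilon+k_s,\qquad\kappa_r=\varepsilon+k_r,\qquad\kappa_e=\kappa_i=\varepsilon$$

*for a constant $\varepsilon\in(0,\varepsilon_0]$. Then $y_j(t)\ge Y_j(t)-\delta$ a.e. in $B$, for every $j$ and every $t\in[0,T]$.*

*Proof.* Let $\eta>0$ be small. We choose an even integer $n$, a number $\ell>0$ and $\varepsilon_0$, in this order.

**Diffusion as transport.** Set $\zeta:=-\ell^{-1}\log|x|$ and $O:=\{0<\zeta<1\}$. For functions $K$ and $v$ of $\zeta$, a direct computation gives

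$$\operatorname{div}\Bigl(\frac\ell d\,|x|^2K\,\nabla v\Bigr)=-K\,\partial_\zeta v+\frac1{d\ell}\,\partial_\zeta(K\,\partial_\zeta v). \tag{4.1}$$

Thus, for large $\ell$, diffusion acts as transport toward the origin with a prescribed speed $K\ge0$.

**An approximate subsolution.** Let $U(\zeta,\cdot)$ solve (1.5) with initial value $4\zeta(1-\zeta)Y_0$. The system is cooperative in the nonnegative orthant. Hence $0\le U\le Y$, and $U$ is smooth on $[0,1]\times[0,T]$. Put

$$A:=1+\|\partial_\zeta U\|_\infty,\qquad N:=\max_{[0,T]}\bigl(MS(E+I)+\phi_rI+\phi_eE\bigr).$$

Write $\langle z\rangle:=\operatorname{dist}(z,\mathbb Z)$. We fix smooth $1$-periodic functions $\chi_1,\dots,\chi_4$ with values in $[0,1]$, and smooth $1$-periodic functions $p,q\le0$, such that

$$\chi_k(z)=1\ \text{ if }\langle z\rangle\le\tfrac k{12},\qquad\chi_k(z)=0\ \text{ if }\langle z\rangle\ge\tfrac{k+1}{12},$$

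$$p'(z)=-1\ \text{ if }\langle z\rangle\le\tfrac5{12},\qquad q'(z)=-1\ \text{ if }\langle z\rangle\ge\tfrac1{12}.$$

Define

$$D:=O\cap\{\langle n\zeta\rangle<\tfrac3{12}\},\qquad K_s:=N\chi_4(n\zeta),\qquad K_r:=N\bigl(1-\chi_1(n\zeta)\bigr).$$

For $j=s,r$, let $k_j$ be a nonnegative extension of $(\ell/d)|x|^2K_j$ from $O$ to a function in $C_c^\infty(B_2)$. Finally, define $\underline y$ by

$$\underline s:=U_s+\frac An\,p(n\zeta),\quad\underline e:=\chi_2(n\zeta)U_e,\quad\underline i:=\chi_2(n\zeta)U_i,\quad\underline r:=U_r+\frac An\,q(n\zeta).$$

The small oscillations ensure that

$$\partial_\zeta\underline s\le-1\ \text{ where }K_s>0,\qquad\partial_\zeta\underline r\le-1\ \text{ where }K_r>0. \tag{4.2}$$

Choose $n$ so large that $U_s-\underline s\le\eta$ and $U_r-\underline r\le\eta$. Next choose $\ell$ so large that the last term of (4.1) has modulus at most $\eta$ for $(K,v)=(K_s,\underline s)$ and $(K_r,\underline r)$. Then take $\varepsilon_0$ with $\varepsilon_0\|\Delta\underline y\|_\infty\le\eta$. By (4.1) and (4.2), in $O\times(0,T)$ we have

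$$\begin{aligned}
\partial_t\underline s-\operatorname{div}(\kappa_s\nabla\underline s)&\le\gamma U_r-K_s+2\eta,\\
\partial_t\underline e-\varepsilon\Delta\underline e+a\underline e&\le MU_s(\underline e+\underline i)+\eta,\\
\partial_t\underline i-\varepsilon\Delta\underline i+\phi_r\underline i&\le\sigma\underline e+\eta,\\
\partial_t\underline r-\operatorname{div}(\kappa_r\nabla\underline r)+\gamma\underline r&\le\phi_rU_i+\phi_eU_e-K_r+2\eta\le\phi_r\underline i+\phi_e\underline e+2\eta .
\end{aligned}\tag{4.3}$$

The very last inequality holds because $K_r=N$ wherever $\chi_2(n\zeta)<1$.

**Compensation of the depletion.** We claim that, after decreasing $\varepsilon_0$,

$$f\le K_s+\eta\quad\text{in }O\times(0,T). \tag{4.4}$$

Since $y\le Y$, we have $f\le N$. So we only need to consider points where $\chi_4(n\zeta)<1$. These lie outside $D$ and satisfy $\chi_3(n\zeta)=0$. In case (2.6), $f$ vanishes there.

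In case (2.7), put $L_0:=MS(T)$ and $\bar h:=\max_{[0,T]}(E+I)$. The function $h:=e+i$ satisfies $\partial_th-\varepsilon\Delta h\le L_0h$ in $O$. Moreover, $h\le\bar h\,\chi_3(n\zeta)$ at $t=0$ and on $\partial O$, where $n\zeta$ is an integer. The maximum principle gives

$$h\le\bar h\exp(L_0t)\Bigl(\chi_3(n\zeta)+\varepsilon t\,\bigl\|\Delta\bigl(\chi_3(n\zeta)\bigr)\bigr\|_{L^\infty(O)}\Bigr).$$

As $f\le L_0h$, (4.4) follows for small $\varepsilon_0$.

**Conclusion.** Let $v:=\underline y-y$, and let $m$ be as in Lemma 2.7. We have $v(0)\le0$, since $\chi_2(n\zeta)$ vanishes outside $D$. We also have $v\le0$ on $\partial O$, since $U$ vanishes there.

Subtract (1.1)–(1.4) from (4.3). By (4.4), the first right-hand side is at most $\gamma(m+\eta)+3\eta$. The second is at most $\eta$ outside $D$, while in $D$ it equals

$$M(U_s-s)(\underline e+\underline i)+Ms(v_e+v_i)+\eta\le M\bar h\,(m+\eta)+2L_0m+\eta .$$

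The other two are at most $\sigma m+\eta$ and $(\phi_r+\phi_e)m+2\eta$. Hence Lemma 2.7 applies with a constant $L$ independent of $\eta$, $n$, $\ell$ and $\varepsilon$, and $m\le\eta\exp(LT)$.

At $\zeta=1/2$ we have $U=Y$ and, since $n$ is even, $\chi_2(n\zeta)=1$. So $\underline y_j\ge Y_j-2\eta$ on $B\times[0,T]$, for a small ball $B$ centered on $\{\zeta=1/2\}$. It suffices to start with $\eta=\delta/(2+\exp(LT))$. ∎

### 4.2 Assembling the blocks

The system is invariant under the change of variables $x\mapsto x_1+\rho x$ if the coefficients are multiplied by $\rho^2$. Hence a copy of a block can be placed in any small ball of $\Omega$. For $\alpha<1$, the rescaled functions $\rho^2k_j((\cdot-x_1)/\rho)$ have $C^{1,\alpha}$ norm $O(\rho^{1-\alpha})$.

**Proof of Theorem 2.4 i).** Use one copy, with the constant background $\rho^2\varepsilon_0$ on all of $\Omega$ and the choice (2.6). Fix $\rho$ so small that the coefficients do not exceed $\kappa^*$. They then satisfy (2.3) for all $\kappa_*\le\rho^2\varepsilon_0$. Since $\delta$ is arbitrary, the assertion follows from Proposition 4.1 and Theorem 2.2 i). ∎

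**Proof of Theorem 2.2 ii).** Take $T_k\nearrow T_*$ and $\delta_k:=1/k$ for $k\ge2$. Choose a smooth locally finite partition of unity $(\vartheta_k)$ on $\overline\Omega\setminus\{x_0\}$ and points $x_k\in\Omega$ such that $\vartheta_k$ vanishes near $x_0$ and equals $1$ near $x_k$. A dyadic partition around $x_0$ will do.

Place a copy of the block associated with $(T_k,\delta_k)$ at $x_k$. Choose its scale $\rho_k$ so small that the ball $B(x_k,2\rho_k)$ lies in $\Omega\cap\{\vartheta_k=1\}$, and that the rescaled functions $k_s^{(k)},k_r^{(k)}$ have $C^{1,1-1/k}$ norm at most $2^{-k}\kappa^*$. These balls are disjoint. If $\varepsilon_{0,k}$ is the constant of the $k$-th block, pick $b_k\in(0,\rho_k^2\varepsilon_{0,k}]$ with $b_k\|\vartheta_k\|_{C^k}\le2^{-k}\kappa^*$. Set

$$\kappa_e=\kappa_i:=\sum_kb_k\vartheta_k,\qquad\kappa_s:=\kappa_e+\sum_kk_s^{(k)},\qquad\kappa_r:=\kappa_e+\sum_kk_r^{(k)},$$

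and let $D$ be the union of the rescaled sets. The coefficients have all the stated properties.

For $t<T_*$ and every large $k$, Proposition 4.1 gives $\|y_j(t)\|_\infty\ge Y_j(t)-1/k$. Together with part i), this proves (2.8). ∎

## 5 Beyond the critical time

We prove Theorem 2.4 ii). The upper bounds follow from Theorem 2.3, so only the lower bounds remain. We take $y_0=Y_0$. Then, for all admissible coefficients and controls,

$$e\ge e_*:=E_0\exp(-aT)\quad\text{in }Q.$$

### 5.1 A concentration step

Put $\Theta(G):=1$, $\log G$ and $G^{1/3}$ for $d=1$, $2$ and $3$, respectively.

**Lemma 5.1.** *There are $c_0,C_0>0$, independent of $\kappa_*$, with the following property. Suppose that admissible coefficients and controls have been chosen up to time $t_0$, and that $s(t_0)\ge h\ge1$ in $B_\rho\subset\subset\Omega$. Let $G\ge8$, $\rho':=\rho\,G^{-1/d}$ and $\tau\in(0,1]$ satisfy $t_0+2\tau\le T$ and*

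$$\kappa_*\tau\le(\rho')^2,\qquad\rho^2\,\Theta(G)\le\tau,\qquad h\tau\ge C_0\log(Gh). \tag{5.1}$$

*Then the coefficients and controls can be continued, subject to (2.2)–(2.3), so that*

$$e(t_0+\tau)\ge c_0\,Gh\quad\text{and}\quad s(t_0+2\tau)\ge c_0\,\tau^2Gh\qquad\text{in }B_{\rho'/2}.$$

*Proof.* We shift time so that $t_0=0$. Fix a radial $C^2$ function $\psi$ with values in $[0,1]$ that equals $1$ in $B_{1/2}$, is positive exactly in $B_1$, and equals $((1-|x|)^+)^3$ near $\partial B_1$. Then $\Delta\psi\ge-\omega\psi$ for some $\omega>0$. Write $\psi_\rho:=\psi(\cdot/\rho)$ and set

$$\mu:=\frac{2+a+\gamma+\omega}\tau,\qquad c_1:=\tfrac12\exp(-\omega),\qquad\lambda:=c_1Mh,\qquad\bar F:=\frac{c_2Gh}\tau,$$

where $c_2>0$ is fixed below, before $C_0$.

**The outbreak.** On $(0,\tau)$, let $\kappa_s=\kappa^*$ in $B_{\rho/2}$ and $\kappa_s=\kappa_*$ elsewhere, and let $\kappa_e=\kappa_i=\kappa_r=\kappa_*$. Define $X$ and $F$ by

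$$X'=F-\mu X,\qquad F=\min\{\lambda X,\bar F\},\qquad X(0)=e_* .$$

We solve (1.1)–(1.4) as a linear system with the prescribed term $f:=F(t)\psi_{\rho'}$. We then check that this $f$ comes from admissible controls.

Clearly $e,i,r\ge0$. By the first condition in (5.1), $X\psi_{\rho'}$ is a subsolution of (1.2), so

$$e\ge X\psi_{\rho'} . \tag{5.2}$$

Put $\theta:=|B_{\rho'}|/|B_{\rho/2}|=2^d/G$. Let $w$ be the radial solution to $-\kappa^*\Delta w=\mathbf 1_{B_{\rho'}}-\theta$ in $B_{\rho/2}$ that vanishes on the boundary, extended by zero. The right-hand side has zero mean, so the normal derivative of $w$ vanishes on $\partial B_{\rho/2}$ as well. In the radial variable $\varrho$,

$$0\le-\kappa^*w'(\varrho)\le\min\{\varrho,\rho'\}^d\,\varrho^{1-d},\qquad\text{whence}\qquad0\le w\le c\,\rho^2\,\Theta(G)/G .$$

Since $\psi_\rho$ is constant where $\kappa_s\ne\kappa_*$, the function

$$h\exp(-\omega t/\tau)\,\psi_\rho-\bar F\,(\theta t+w)$$

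is a subsolution of (1.1), and it lies below $s$ at $t=0$. The second condition in (5.1) gives $\bar F(\theta\tau+w)\le c\,c_2h$. We fix $c_2$ so that this is at most $c_1h$. Then

$$s\ge c_1h\quad\text{in }B_{\rho/2}\times(0,\tau). \tag{5.3}$$

Thus $s>0$ wherever $f\neq0$, and testing (1.1) by the negative part of $s$ shows that $s\ge0$ everywhere. By (5.2) and (5.3), $f\le\lambda X\psi_{\rho'}\le Mse$. Hence $f$ is produced by the admissible controls $u_i:=0$ and $u_e:=f/(se)$, with $u_e:=0$ where $f=0$.

**The size of the outbreak.** Put $X_1:=\bar F/(2\mu)$, which is a fixed multiple of $Gh$. If $C_0$ is large, the third condition in (5.1) gives $\lambda\ge2\mu$. Then $X'\ge F/2$ whenever $X\le X_1$. So $X$ cannot drop below $X_1$ once it is at or above that level. If $e_*<X_1$, the level is reached within time

$$\int_{e_*}^{X_1}\Bigl(\frac2{\lambda X}+\frac2{\bar F}\Bigr)dX\le\frac2\lambda\log\frac{X_1}{e_*}+\frac1\mu\le\tau,$$

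again for $C_0$ large. In all cases $e(\tau)\ge X_1\psi_{\rho'}$.

**The loss of immunity.** On $(\tau,2\tau)$, let all coefficients equal $\kappa_*$ and let $u_i=u_e=0$. For $t\in[0,\tau]$, successive comparisons in (1.2), (1.4) and (1.1) give

$$(e,r,s)(\tau+t)\ge X_1\exp(-\mu t)\,\psi_{\rho'}\cdot\bigl(1,\ \phi_et,\ \tfrac12\gamma\phi_et^2\bigr).$$

Since $\mu\tau$ is a fixed constant, the lemma follows. ∎

### 5.2 Iteration

**Initialization.** Fix $k_0\ge4$ so large that $4\sum_{k\ge k_0}k^{-2}\le T-T_*$ and

$$c_0k^{-4}2^k\ge2,\qquad2^k\ge4C_0k^3\qquad\text{for all }k\ge k_0 .$$

By Propositions 2.1 and 4.1, one copy of a block with the choice (2.6) gives $s\ge h_{k_0}:=2^{k_0}$ in some ball at a time $t_{k_0}<T_*$. After translating and shrinking, this ball is $B_{\rho_{k_0}}$ with $\rho_{k_0}\le2^{-k_0}$. These choices do not depend on $\kappa_*$, and they are admissible for all small $\kappa_*$.

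**Concentration at the scale $\kappa_*^{1/2}$.** For $k\ge k_0$, put $G_k:=2^{dk}$, $\tau_k:=k^{-2}$ and

$$t_{k+1}:=t_k+2\tau_k,\qquad\rho_{k+1}:=2^{-k-1}\rho_k,\qquad h_{k+1}:=c_0\tau_k^2G_kh_k .$$

By induction, $\rho_k\le2^{-k}$, $h_k\ge2^k$ and $t_k\le(T+T_*)/2$. Let $n$ be the largest index with $\rho_n^2\ge\kappa_*$. For $k_0\le k<n$, the conditions (5.1) hold, since

$$\kappa_*\tau_k\le\rho_{k+1}^2,\qquad\rho_k^2\,\Theta(G_k)\le2^{-k}\le\tau_k,\qquad C_0\log(G_kh_k)\le4C_0\log h_k\le h_k\tau_k .$$

Repeated use of Lemma 5.1 gives $s(t_n)\ge h_n$ in $B_{\rho_n}$.

Now $\log(1/\rho_n)$ is of order $n^2$, so $n=O(\sqrt{\log(1/\kappa_*)})$. Furthermore,

$$\kappa_*^{1/2}\le\rho_n\le2^{n+1}\kappa_*^{1/2},\qquad h_{k+1}\rho_{k+1}^d=c_02^{-d}k^{-4}\,h_k\rho_k^d .$$

Hence $|\log(h_n\kappa_*^{d/2})|=O(n\log n)$, that is, $h_n=\kappa_*^{-d/2+o(1)}$. This is the lower bound for $\mathcal K_s$.

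**The last outbreak.** Fix $0<\beta<\min\{1,d^2/4\}$. We apply Lemma 5.1 at time $t_n$ with

$$\rho=\kappa_*^{1/2},\qquad h=h_n,\qquad G=\kappa_*^{-\beta},\qquad\tau=\kappa_*^{2\beta/d}.$$

The first condition in (5.1) is an equality. For $d=1,2,3$, the second one reads, respectively,

$$\kappa_*\le\kappa_*^{2\beta},\qquad\beta\kappa_*\log(1/\kappa_*)\le\kappa_*^\beta,\qquad\kappa_*^{1-\beta/3}\le\kappa_*^{2\beta/3},$$

and it holds for small $\kappa_*$. So does the third, because $2\beta/d<d/2$. Also $G\ge8$ and $t_n+2\tau\le T$ for small $\kappa_*$. Continuing the coefficients and controls in any admissible way up to $T$, we obtain

$$\mathcal K(\kappa_*,T)\ge c_0Gh_n=\kappa_*^{-d/2-\beta+o(1)} .$$

As $\beta$ can be arbitrarily close to $\min\{1,d^2/4\}$, Theorem 2.4 is proved. ∎

## 6 Blow-up from smooth data

We prove Theorem 2.5. We may assume that $0\in\Omega$, and we use the variable $\xi(x):=|B_{|x|}|$. An interval of values of $\xi$ is identified with the corresponding spherical shell, whose volume is the length of the interval. For functions of $\xi$, away from the origin,

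$$\operatorname{div}\bigl(\kappa\,|\nabla\xi|^{-2}\,\nabla v\bigr)=\partial_\xi(\kappa\,\partial_\xi v).$$

We work near a fixed sphere centered at the origin and contained in $\Omega$. We describe one-dimensional coefficients, and the smooth positive factor $|\nabla\xi|^{-2}$ is understood. The integer $k_0$ will be large, and no constant $c$ depends on it.

**Coefficients and data.** Let $\xi_{k_0}$ correspond to the fixed sphere. For $k\ge k_0$, put $l_k:=2^{-k^2}$, $\xi_{k+1}:=\xi_k+l_k$ and

$$J_k^s:=(\xi_k,\ \xi_{k+1}),\qquad J_k^r:=(\xi_{k+1}-3l_{k+1},\ \xi_{k+1}+\tfrac12l_{k+1}),$$

$$A_k:=(\xi_{k+1}-2l_{k+1},\ \xi_{k+1}-l_{k+1}),\qquad C_k:=(\xi_k+\tfrac18l_k,\ \xi_k+\tfrac38l_k).$$

Let $A_k'$ be the middle half of $A_k$. For each $j\in\{s,r\}$, the intervals $J_k^j$ are disjoint. The *core* of $J_k^j$ is obtained by removing an interval of length $l_{k+2}$ at each end. The core of $J_k^s$ contains $C_k$ and $A_k$, and the core of $J_k^r$ contains $A_k$ and $C_{k+1}$.

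Let $\kappa_j$ be a sum of smooth bumps. The $k$-th bump is positive exactly in $J_k^j$, equals $2^{6k}l_k^2$ in the core, and has a fixed rescaled profile at the ends. Its $C^{1,\alpha}$ norm is $O(2^{6k}l_k^2\,l_{k+2}^{-1-\alpha})$, which is summable for every $\alpha<1$. For large $k_0$ we have $\kappa_j\le\kappa^*$.

We take $s_0:=2^{k_0}$ and $e_0:=\sum_k2^{-k^3}\varphi_k$. Here $\varphi_k$ is a fixed cutoff function with values in $[0,1]$, rescaled so that it is supported in $A_k$ and equals $1$ in $A_k'$. The series converges in every $C^m$.

**A mixing estimate.** Let $P_t^j$ be the self-adjoint semigroup associated with $\kappa_j$. Let $B$ be an interval in $J:=J_k^j$ with $|B|\ge l_{k+1}/4$. We claim that

$$\frac{|B|}{2|J|}\le P_t^j\mathbf 1_B\le\frac{2|B|}{|J|}\quad\text{in the core of }J,\ \text{ for }t\ge2^{-3k}. \tag{6.1}$$

Multiplication by $\mathbf 1_J$ preserves $V_j$ and splits the quadratic form. Hence $v:=P_t^j\mathbf 1_B$ vanishes outside $J$ and has integral $|B|$. Since $0\le v\le1$ and $l_{k+2}/l_{k+1}\to0$, the mean of $v$ over the core lies between $\frac34|B|/|J|$ and $\frac54|B|/|J|$.

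The spectral theorem gives $\int\kappa_j|\partial_\xi v|^2\le|B|/(2t)$. So the oscillation of $v$ in the core is at most

$$\Bigl(\frac{|J|\,|B|}{2t\,2^{6k}l_k^2}\Bigr)^{1/2}\le\frac{|B|}{4|J|},$$

where we used $|J|\le l_k$, $l_k/l_{k+1}=2^{2k+1}$ and $k\ge6$. This proves (6.1).

**The induction hypothesis.** Suppose that a bounded solution exists on $[0,T]$. Equations (1.2)–(1.3) are ordinary differential equations at almost every point. Thus $e$, $i$ and $f$ vanish outside $\bigcup_kA_k$, and

$$e(t)\ge e_0\exp\Bigl(-aT+u_e\int_0^ts\Bigr). \tag{6.2}$$

Write $s=s^\sharp-z$, where

$$s^\sharp(t):=s_0+\gamma\int_0^tP^s_{t-t'}r(t')\,dt',\qquad z(t):=\int_0^tP^s_{t-t'}f(t')\,dt' .$$

Put $\tau_k:=k^{-2}$, $t_{k_0}:=0$ and $t_{k+1}:=t_k+5\tau_k$. For large $k_0$ we have $\sup_kt_k<T$. We prove that, for every $k\ge k_0$,

$$\frac1{|A_k'|}\int_{A_k'}s^\sharp(t)\ge2^k\quad\text{for all }t\in[t_k,T]. \tag{6.3}$$

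This is clear for $k=k_0$. Assume it for some $k$.

**Many susceptibles are infected.** We claim that

$$m:=\int_0^{t_k+\tau_k}\!\!\int_{A_k}f\ge\frac{2^kl_k}6 . \tag{6.4}$$

By self-adjointness, $\int_{A_k'}z(t)=\int_0^t\int_{A_k}f(t')\,P^s_{t-t'}\mathbf 1_{A_k'}\,dt'$. We bound the last factor by (6.1) if $t-t'\ge2^{-3k}$, and by $1$ otherwise. This gives

$$\frac1{|A_k'|}\int_{t_k}^{t_k+\tau_k}\!\!\int_{A_k'}z\le m\Bigl(\frac{2\tau_k}{l_k}+\frac{2^{-3k}}{|A_k'|}\Bigr)\le\frac{3m\tau_k}{l_k}.$$

Suppose that (6.4) fails. Then (6.3) shows that the mean over $A_k'$ of $\int_0^{t_k+\tau_k}s$ is at least $2^{k-1}\tau_k$. By (6.2), Jensen's inequality and (1.2),

$$2^{-k^3}\exp\bigl(-aT+u_e2^{k-1}k^{-2}\bigr)\le\frac1{|A_k'|}\int_{A_k'}e(t_k+\tau_k)\le1+\frac m{|A_k'|}\le1+2^{3k}.$$

This is false for all $k\ge k_0$ if $k_0$ is large. So (6.4) holds.

**They reach the next interval.** By (1.2), $\int_{A_k}e(t)\ge m\exp(-aT)$ for $t\in[t_k+\tau_k,T]$. In Duhamel's formula for $r(t)$ we keep only the times in $(t-2\tau_k,t-\tau_k)$. Using self-adjointness and (6.1) with $J=J_k^r$ and $B=C_{k+1}$, we find

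$$\int_{C_{k+1}}r(t)\ge c\,\tau_km\quad\text{for }t\in[t_k+3\tau_k,T].$$

The same argument for $s^\sharp$, with $J=J_{k+1}^s$ and $B=A_{k+1}'$, gives

$$\frac1{|A_{k+1}'|}\int_{A_{k+1}'}s^\sharp(t)\ge c\,\frac{\tau_k^2\,m}{l_{k+1}}\ge c\,k^{-4}2^{3k}\ge2^{k+1}\quad\text{for }t\in[t_{k+1},T].$$

This completes the induction.

**Conclusion.** Inequality (6.3) contradicts the bound $s^\sharp\le s_0+\gamma T\|r\|_{L^\infty(Q)}$. So there is no bounded solution on $[0,T]$. On the other hand, Theorem 2.2 i) provides a unique local solution, which can be continued as long as it remains bounded. This solution therefore becomes unbounded no later than time $T$. ∎

## References

[1] F. Auricchio, P. Colli, G. Gilardi, A. Reali, E. Rocca, Well-posedness for a diffusion-reaction compartmental model simulating the spread of COVID-19, arXiv:2203.10869.

[2] P. Colli, G. Gilardi, G. Marinoschi, Global solution and optimal control of an epidemic propagation with a heterogeneous diffusion, arXiv:2308.08251.

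[3] P. Colli, G. Gilardi, G. Marinoschi, E. Rocca, Optimal control of a reaction-diffusion model related to the spread of COVID-19, arXiv:2304.11114.

[4] K. Fellner, J. Morgan, B.Q. Tang, Global classical solutions to quadratic systems with mass control in arbitrary dimensions, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **37** (2020) 281–307.

[5] W.E. Fitzgibbon, J. Morgan, B.Q. Tang, H.-M. Yin, Reaction-diffusion-advection systems with discontinuous diffusion and mass control, arXiv:2103.16863.

[6] A. Haraux, A. Youkana, On a result of K. Masuda concerning reaction-diffusion equations, *Tohoku Math. J.* **40** (1988) 159–163.

[7] A. Marciniak-Czochra, G. Karch, K. Suzuki, J. Zienkiewicz, Diffusion-driven blowup of nonnegative solutions to reaction-diffusion-ODE systems, arXiv:1511.02510.

[8] N. Mizoguchi, H. Ninomiya, E. Yanagida, Diffusion-induced blowup in a nonlinear parabolic system, *J. Dynam. Differential Equations* **10** (1998) 619–638.

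[9] J. Nash, Continuity of solutions of parabolic and elliptic equations, *Amer. J. Math.* **80** (1958) 931–954.

[10] M. Pierre, Global existence in reaction-diffusion systems with control of mass: a survey, *Milan J. Math.* **78** (2010) 417–455.

[11] M. Pierre, D. Schmitt, Blowup in reaction-diffusion systems with dissipation of mass, *SIAM Rev.* **42** (2000) 93–106.

[12] A. Viguerie et al., Simulating the spread of COVID-19 via a spatially-resolved susceptible-exposed-infected-recovered-deceased (SEIRD) model with heterogeneous diffusion, *Appl. Math. Lett.* **111** (2021) 106617.

[13] J. Yang, J. Morgan, B.Q. Tang, On quasi-linear reaction diffusion systems arising from compartmental SEIR models, arXiv:2403.15863.
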